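# Flattening Stacked Bidirectional Recurrent Networks with Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

A stacked recurrent neural network (RNN) can be flattened into one layer by delaying its output, at a width that does not depend on the sequence length $T$. We ask how far delays can flatten a stacked *bidirectional* RNN. For ReLU networks of constant width, we prove that replacing $k$ bidirectional layers by $\ell<k$ delayed ones costs width $T\cdot 2^{-\Theta(\ell)}$ in the worst case, when $k=O(\ell)$, $\ell\le 8\log_2T$, and $T$ is a power of two. The lower bound allows arbitrary delays, arbitrary real weights, exact arithmetic, and constant error. Hence no delay makes up for even one missing layer at constant width. The upper bound is an exact simulation that uses delays to permute the sequence. Long delays are essential for its exponential saving: if the delays sum to at most $T/(48\ell)$, the width must be $\Omega(T/\ell^4)$. Similar lower bounds hold for LSTMs with polynomially bounded weights.

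## 1. Introduction

Stacking and bidirectional processing (Schuster & Paliwal, 1997) are two standard ways to strengthen an RNN. Their combination is slow to evaluate, because each layer must wait until the one below has crossed the sequence in both directions.

Turek et al. (2020) studied a cheaper alternative, the delayed RNN (d-RNN), which emits its answer for position $t$ at time $t+d$. They proved that $k$ forward layers of width $n$ form a special case of one layer of width $kn$ and delay $k-1$. For stacked bidirectional RNNs (Bi-RNNs) they gave experiments and a count of non-linearities, but no simulation theorem. Their comparison leads to a question that we have not found in the literature: *if every layer may use any delays, can a stack of bidirectional layers be made shorter, and at what width?*

There are reasons to expect a complete collapse. Any composition of finite-state passes in the two directions reduces to two passes (Elgot & Mezei, 1965). Every feedforward ReLU network reduces to two hidden layers (Brunck et al., 2026). A long delay also supplies unlimited lookahead and computing time.

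Known depth separations for RNNs do not decide the matter. They concern causal models that are linear or multiplicative (Levine et al., 2017; Lizaire et al., 2026), or models with bounded precision (Zubić et al., 2026). Precision matters here, since one exact real number can carry arbitrarily many bits.

In this paper we show that the required width is $T\cdot2^{-\Theta(\ell)}$, where $\ell$ is the number of layers that remain. At fixed depth, removing a single layer is therefore as expensive, up to a constant factor, as storing the whole sequence. This cost decays exponentially with depth, but only if long delays are allowed. The saving arises because a delay shifts one copy of the sequence against another, and a few such shifts can rearrange it.

## 2. Background

Write $[T]=\{1,\dots,T\}$ and $f(z)=\max(z,0)$. Inputs are sequences $\mathbf x_1,\dots,\mathbf x_T\in[0,1]^q$.

A *delayed bidirectional layer* of width $N$ has two delays $d^+,d^-\ge0$. It extends its input $\mathbf u_1,\dots,\mathbf u_T$ by zero vectors on both sides and computes

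$$
\begin{aligned}
\mathbf h^+_s&=f(\mathbf W^+\mathbf u_s+\mathbf U^+\mathbf h^+_{s-1}+\mathbf b^+), && s=1,\dots,T+d^+,\\
\mathbf h^-_s&=f(\mathbf W^-\mathbf u_s+\mathbf U^-\mathbf h^-_{s+1}+\mathbf b^-), && s=T,\dots,1-d^-,\\
\mathbf u'_t&=(\mathbf h^+_{t+d^+},\,\mathbf h^-_{t-d^-}), && t\in[T].
\end{aligned}\tag{1}
$$

The states lie in $\mathbb R^N$, and the initial states are parameters. We call the two recurrences the forward and backward *passes*.

An $\ell$-layer **d-Bi-RNN** composes $\ell$ such layers, each with its own weights and delays. It produces $\mathbf u^{(0)}=\mathbf x,\mathbf u^{(1)},\dots,\mathbf u^{(\ell)}$, and its output at position $t$ is an affine function of $\mathbf u^{(\ell)}_t$. Its *total delay* is the sum of its $2\ell$ delays. With all delays zero it is a stacked Bi-RNN. With one layer and no backward pass it is a d-RNN.

As in the flattening theorem of Turek et al., arithmetic is exact. A simulating network may depend on $T$. Information is measured in nats.

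## 3. Flattening Bidirectional Stacks

One solution is always available. A d-RNN can store the input, evaluate a $k$-layer Bi-RNN of width $n$ during its delay, and then emit the result. This takes $O(k(n+q)T)$ units (Appendix C.1). We now determine how much of the factor $T$ can be avoided.

### 3.1. No Delay Replaces a Layer

**Theorem 1.** *There are absolute constants $q_0,n_0,c>0$ and, for each $k\ge2$, a $k$-layer Bi-RNN $G_k$ with input dimension $q_0$, width $n_0$, and scalar output, with the following property. For all $1\le\ell<k$ and $T\ge1$, there are input distributions $\mathcal D_a,\mathcal D_b$ and a position $t^*$ at which $G_k$ outputs $0$ or $1$ almost surely under both.*

*Consider a d-Bi-RNN with at most $\ell$ layers and width $N$. Say that it succeeds on a distribution if, with probability at least $2/3$, its output at $t^*$ differs from that of $G_k$ by less than $1/2$.*

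*(a) If it succeeds on $\mathcal D_a$, then $N\ge c\,2^{-7\ell}\,T$.*

*(b) If it succeeds on $\mathcal D_b$ and has total delay at most $T/(48\ell)$, then $N\ge c\,T/\ell^4$.*

*Proof.* See Appendix A. ∎

The weights of $G_k$ do not depend on $T$. The distributions do not depend on the competing network or on its delays.

The network $G_k$ follows a chain of pointers through tables written in the sequence. The chain consists of *legs* that run alternately rightward and leftward, and each layer follows one leg. Delays let a competitor see up to $2^{\ell-1}$ shifted copies of each table in one pass. It can therefore take that many steps *against* the direction of the pass. We make the legs longer than this, and we space the tables so that copies of different tables do not meet.

For fixed $\ell$, each table holds $\Theta(T^2)$ bits, packed into $\Theta(T)$ real numbers. We must prevent the competitor from packing a whole table into one hidden unit. To do so we add noise below the last meaningful digit of each number. Once the pattern of active units is fixed, the network can only take linear measurements of its input, and these obey the following bound.

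**Lemma 1.** *Let $Z$ take finitely many values, and let $\boldsymbol\theta$ be independent of $Z$ and uniform on $[0,1]^D$. Suppose that $\boldsymbol\xi=\mathbf a(Z)+\gamma\boldsymbol\theta$ lies in $[0,1]^D$, where $0<\gamma\le1$. Let $S$ be a measurable function of $\boldsymbol\xi$ with values in a finite set $\mathcal S$. For each $s\in\mathcal S$, let $\mathbf A_s$ be any real matrix with $D$ columns and at most $r$ rows. Then*

$$I(Z;\,S,\mathbf A_S\boldsymbol\xi)\le\ln|\mathcal S|+r\ln(2D/\gamma).$$

*Proof.* See Appendix B. ∎

The bound does not involve the entries of $\mathbf A_s$, which is why Theorem 1 needs no restriction on the weights. Appendix D treats other recurrent cells under a Lipschitz assumption.

### 3.2. Long Delays Give an Exponential Saving

The exponential factor in Theorem 1(a) is unavoidable. A saving of this kind is possible for every stacked Bi-RNN, even when only a small constant fraction of its layers is kept.

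**Theorem 2.** *For all $q,n$ and $\alpha\ge1$ there is a constant $C$ with the following property. Let $T$ be a power of two and $k\le\alpha\ell$. Every $k$-layer Bi-RNN with input dimension $q$ and width $n$ agrees, on all inputs in $[0,1]^{q\times T}$, with a d-Bi-RNN that has at most $\ell$ layers and width at most*

$$C\max\big(2^{-\ell/16}\,T,\ \sqrt T\big).$$

*Proof.* See Appendix C. ∎

The construction cuts the sequence into $M$ blocks, and each pass holds only a constant number of blocks at a time. Using their delays as shifts, $O(\log M)$ layers can permute the blocks arbitrarily. We arrange them so that a single pass meets the whole sequence $r$ times in both directions, at $r$ times the original speed. A ReLU cell can keep up with this speed, since many steps of a ReLU recurrence can be evaluated in logarithmic depth. Two delayed layers then do the work of $r$ original ones.

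Together the theorems give the trade-off. Fix $q\ge q_0$ and $n\ge n_0$. Let $W(k,\ell,T)$ be the least width at which d-Bi-RNNs with at most $\ell$ layers can reproduce every $k$-layer Bi-RNN of these dimensions on sequences of length $T$.

**Corollary 1.** *If $T$ is a power of two, $\ell<k\le\alpha\ell$, and $\ell\le8\log_2T$, then*

$$c\,2^{-7\ell}\,T\ \le\ W(k,\ell,T)\ \le\ C\,2^{-\ell/16}\,T.$$

*The same bounds hold for approximation with uniform error below $1/2$.*

*Proof.* The lower bound is Theorem 1(a). The upper bound is Theorem 2, since $2^{-\ell/16}T\ge\sqrt T$. ∎

For example, take $\ell=8\log_2T$ and $k=2\ell$. Long delays halve the depth at width $O(\sqrt T)$. With total delay at most $T/(48\ell)$, the worst-case width is $\Omega(T/\log^4T)$.

### 3.3. Relation to Other Models

The closest earlier results concern machines that scan tapes of discrete symbols. With one tape, pointer chasing yields a hierarchy in the number of head reversals (Hernich & Schweikardt, 2006). With several tapes, strong lower bounds hold up to about logarithmically many reversals, after which the data can be sorted (Grohe & Schweikardt, 2005; Beame et al., 2007). Our two regimes are analogous, with long delays in the role of the extra tapes.

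Those arguments count bits of memory, so they do not apply to real hidden states. Abelson (1980) bounded the number of smooth real messages needed for exact computation. Kozachinskiy (2024) used VC dimension to treat one-layer transformers with infinite precision. Theorem 1 covers many layers and constant error, and at every fixed depth it has the optimal order in $T$.

## 4. Conclusions

Delays flatten forward stacks at no cost in $T$. For bidirectional stacks, the price of keeping only $\ell$ layers is width $T\cdot2^{-\Theta(\ell)}$ in the range of Corollary 1, and the exponential factor requires delays long enough to move data across the sequence.

These are worst-case statements about representation. The hard inputs have $\Theta(T)$ significant bits per number for fixed $\ell$, so they do not conflict with the good performance of short delays on language tasks. Our constants are large, and the two constants in the exponent differ. Determining the true exponent, and whether the term $\sqrt T$ can be removed for deeper stacks, remains open.

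## A. Theorem 1 Proof

We define a communication problem, build a network that solves it, and then turn any shallower network into a protocol.

### A.1. A Chain of Hashed Pointers

The problem is pointer chasing (Nisan & Wigderson, 1993) with a hash applied after each lookup, as in the alternating extraction of Dziembowski & Pietrzak (2007). Hashing avoids the loss of a factor $\log T$.

Fix an integer $\nu\ge8$. A *table* $Z$ has $2^\nu$ entries of $8\nu$ bits each, so $P=8\nu2^\nu$ bits in total. A *pointer* is a string of $4\nu$ bits, read as an address $a\in\{0,1\}^\nu$ followed by a seed $\sigma\in\{0,1\}^{3\nu}$. For $z\in\{0,1\}^{2\nu}$ put

$$(\sigma*z)_i=\sum_{j=1}^{2\nu}\sigma_{i+j}z_j \bmod 2,\qquad i=1,\dots,\nu .$$

If $z\ne0$ and $\sigma$ is uniform, then $\sigma*z$ is uniform. Indeed, if $j$ is the last index with $z_j=1$, then the $i$th output bit is the first to involve $\sigma_{i+j}$.

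Split the entry $Z[a]$ into four strings $z^1,\dots,z^4$ of length $2\nu$, and define the pointer

$$E(Z,(a,\sigma))=(\sigma*z^1,\dots,\sigma*z^4).$$

Given tables $Z_1,\dots,Z_L$, let $p_j=E(Z_j,p_{j-1})$. The fixed pointer $p_0$ has address zero and a seed whose only nonzero bit is $\sigma_{\nu+1}$. Thus $p_1$ consists of $4\nu$ distinct bits of $Z_1$.

Now let $L$ players have independent inputs, where the input of player $j$ includes a uniform table $Z_j$. They speak according to a fixed *schedule*, a finite list of players. Each message is public and is a measurable function of the speaker's input and the earlier messages. Messages may be real vectors. Let $\Pi$ be the transcript.

**Lemma 2.** *Suppose that $(1,\dots,L)$ is not a subsequence of the schedule, that $2^\nu\ge(100L)^4$, and that $I(Z_1,\dots,Z_L;\Pi)\le P/(2000L)$. Then no function of $\Pi$ equals the first bit of $p_L$ with probability greater than $0.55$.*

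*Proof.* For a random string $Y$, let $\operatorname{def}(Y)$ be its Kullback–Leibler divergence from uniform, and let $\operatorname{tv}(Y)$ be its total variation distance from uniform.

*One hash.* We use the leftover hash argument (Impagliazzo et al., 1989). Let $Y\in\{0,1\}^{2\nu}$, put $\rho(y)=2^{2\nu}\Pr[Y=y]$, and let $\kappa=\Pr[\rho(Y)>2^{\nu/2}]$. All terms of

$$\operatorname{def}(Y)=2^{-2\nu}\sum_y\big(\rho(y)\ln\rho(y)-\rho(y)+1\big)$$

are nonnegative. Hence $\operatorname{def}(Y)\ge\kappa(\frac\nu2\ln2-1)\ge\kappa\nu/5$.

The remaining part of the law of $Y$ has mass $1-\kappa$ and atoms of size at most $2^{-3\nu/2}$. Let $\pi_\sigma$ be its image under $y\mapsto\sigma*y$. Distinct strings collide with probability $2^{-\nu}$, so

$$\mathbb E_\sigma\sum_v\big(\pi_\sigma(v)-(1-\kappa)2^{-\nu}\big)^2\le2^{-3\nu/2}.$$

By Cauchy–Schwarz,

$$\mathbb E_\sigma\operatorname{tv}(\sigma*Y)\le\kappa+\tfrac12\,2^{-\nu/4}\le\frac{5\operatorname{def}(Y)}\nu+\tfrac12\,2^{-\nu/4}.\tag{A.1}$$

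*One lookup.* Let $Z$ be a table with any distribution. By subadditivity of entropy, $\mathbb E_a\operatorname{def}(Z[a])\le2^{-\nu}\operatorname{def}(Z)$. For fixed $(a,\sigma)$, the triangle inequality and convexity bound $\operatorname{tv}(E(Z,(a,\sigma)))$ by

$$\sum_{i=1}^4\mathbb E\operatorname{tv}(\sigma*z^i\mid z^1,\dots,z^{i-1}).$$

Applying (A.1) to each term and using the chain rule gives, for a uniform pointer $p$,

$$\mathbb E_p\operatorname{tv}(E(Z,p))\le\frac{40\operatorname{def}(Z)}P+2^{1-\nu/4}.\tag{A.2}$$

*The chain.* Append turns $1,\dots,L$ with empty messages to the schedule. Let $\tau_1$ be the first turn of player 1, and let $\tau_{j+1}$ be the first turn of player $j+1$ after $\tau_j$. Make player $j$ also announce $p_j$ at turn $\tau_j$, and let $V_j$ be the enlarged transcript before that turn. By hypothesis $\tau_L$ is an appended turn, so $V_L$ contains $\Pi$.

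Put $\epsilon_j=\mathbb E\operatorname{tv}(p_j\mid V_j)$. Player 1 is silent before $\tau_1$, so $\epsilon_1=0$.

The players' inputs remain independent given any prefix of the transcript, because each new message depends on only one of them. The messages that extend $V_j$ to $V_{j+1}$ come from players other than $j+1$. Hence $Z_{j+1}$ has the same law given $V_{j+1}$ as given $V_j$. Since $V_{j+1}$ contains $p_j$,

$$\epsilon_{j+1}=\mathbb E\,\psi(V_j,p_j),\qquad\text{where }\psi(v,p)=\operatorname{tv}\big(E(Z_{j+1},p)\mid V_j=v\big)\in[0,1].$$

Replacing $p_j$ by an independent uniform pointer changes this expectation by at most $\epsilon_j$. The added announcements contain at most $4\nu L$ bits, so

$$\mathbb E\operatorname{def}(Z_{j+1}\mid V_j)=I(Z_{j+1};V_j)\le\frac P{2000L}+4\nu L.$$

By (A.2),

$$\epsilon_{j+1}\le\epsilon_j+\frac1{50L}+20L\,2^{-\nu}+2^{1-\nu/4}\le\epsilon_j+\frac1{20L}.$$

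Thus $\epsilon_L\le0.05$, which proves the lemma. ∎

### A.2. The Network $G_k$

**A register machine.** The machine has a constant number $K$ of registers $r_1,\dots,r_K\in[0,1]$. At each step it receives a number $\xi\in[0,1]$ and an *instruction*

$$r_i\leftarrow\operatorname{sat}(\lambda(r_1,\dots,r_K,\xi)),\qquad\operatorname{sat}(z)=f(z)-f(z-1).$$

Here $\lambda$ is an affine form whose coefficients are multiples of $1/4$ in $[-4,4]$, so the instruction set is finite. A *program* is a fixed list of instructions.

We use the stack encoding $\langle z\rangle=\sum_i(2z_i+1)4^{-i}$ of Siegelmann & Sontag (1995). The top bit of a nonempty stack $r$ is $\beta=\operatorname{sat}(4r-2)$. Popping it gives $4r-2\beta-1$, and pushing a bit $\beta$ gives $(r+2\beta+1)/4$. If $z$ has $w$ bits and $\theta\in[0,1]$, the same operations read all of $z$ correctly from $\langle z\rangle+4^{-w}\theta$.

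The NAND of two bits is $\operatorname{sat}(2-\beta-\beta')$. A conditional move takes three instructions, since $\operatorname{sat}(r-\beta)+\operatorname{sat}(r'+\beta-1)$ equals $r$ for $\beta=0$ and $r'$ for $\beta=1$.

**The lookup program.** Choose $v$ with $\sqrt P\le2^v<2\sqrt P$. Then $v\le\nu$. Split a table into $2^v$ rows, each with $2^{\nu-v}$ entries and $w=P/2^v\le\sqrt P$ bits. A row $z$ is supplied as the single number $\xi=\langle z\rangle+4^{-w}\theta$.

Suppose that $r_2$ encodes a pointer $p$ whose address specifies row $i$ and entry $j$, both counted from zero.

1. Compute $2^{-i}$ and $2^{-j}$. Start from 1 and, for an address bit of weight $2^b$, halve a copy $2^b$ times and make a conditional move.
2. Set a counter $\zeta=2^{-i}$ and a flag $\beta=0$. For each row in order, receive it, save it if $\beta=0$, and then set $\beta\leftarrow\operatorname{sat}(2\zeta-1)$ and $\zeta\leftarrow\operatorname{sat}(2\zeta)$. The last row saved is row $i$.
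3. Pop that row one entry at a time. Use the same counter method, starting from $2^{-j}$, to save the stack when entry $j$ is on top.
4. Evaluate the hash, which is a Boolean circuit of size $O(\nu^2)$. Keep its bits on a stack and use a second stack to reach them. Leave $\langle E(Z,p)\rangle$ in $r_2$ and its first bit in $r_1$.

The first three steps take $O(\sqrt P)$ instructions. The last takes $\operatorname{poly}(\nu)=O(\sqrt P)$. After padding, the program has length

$$B=\lceil C_0\sqrt P\,\rceil$$

for an absolute constant $C_0\ge1$. This also leaves room to write $p_0$ before the first lookup. The instructions do not depend on the table or the pointer.

**The layers.** An input symbol of $G_k$ consists of a one-hot or zero instruction vector $(e_\iota)$, a number $\xi$, a label $\omega$, and two markers for positions $1$ and $T$. These two positions carry no instruction. Odd layers use only their forward pass, and even layers only their backward pass.

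Each layer copies the input symbol upward, except that it replaces $\omega$ by $2f(\omega)-4f(\omega-\frac12)$. Instructions meant for layer $i$ receive the label $2^{1-i}$. That layer then sees $\omega=1$, and every other layer sees $\omega\le1/2$.

Put $g_\iota=8(K+2)(2-e_\iota-\omega)$. Each layer has its own registers, initially zero, and updates them by

$$r_i^{\rm new}=f(r_i)+f(r_i^{\rm below}+\chi-1)+\sum_{\iota\text{ writes }r_i}\big[f(\lambda_\iota-g_\iota)-f(\lambda_\iota-1-g_\iota)-f(r_i-g_\iota)\big].$$

Here $\chi$ marks the end at which this layer starts. The value $r_i^{\rm below}$ is the register of the layer below at the same position, and is zero for the first layer.

Each occurrence of $f$ is one hidden unit, and the registers are linear combinations of these units. So this is a layer of the form (1) with constant width and no delay. A bracket equals $\operatorname{sat}(\lambda_\iota)-r_i$ if $e_\iota=\omega=1$, and vanishes otherwise.

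Thus each layer takes over the final registers of the layer below and executes its own instructions in the order in which it meets them. The output of $G_k$ is $r_1$ in layer $k$. We take $t^*=T$ for odd $k$ and $t^*=1$ for even $k$.

### A.3. The Distributions

Let $H=2^{\ell-1}$ in case (a) and $H=1$ in case (b). Put

$$m=2H+1,\qquad L=(\ell+1)m,\qquad Q=\begin{cases}80\cdot3^\ell L(1+\ln L)&\text{in case (a)},\\ 8L&\text{in case (b)}.\end{cases}$$

We will prove, with an absolute implied constant, that

$$N=\Omega\!\left(\frac T{Q^2L\ell}\right).\tag{A.3}$$

This suffices, because $Q^2L\ell$ is at most $72^\ell\operatorname{poly}(\ell)=O(2^{7\ell})$ in case (a) and is $O(\ell^4)$ in case (b).

We may assume that $T\ge C_1Q^2L\ell$ for a large absolute constant $C_1$. Otherwise (A.3) follows from $N\ge1$, and the all-zero input serves as the distribution. In both cases the assumption gives $T/Q\ge C_1L^{5/2}$ and $T/Q\ge\sqrt T$.

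Take the largest $\nu$ for which $B\le T/Q$. Increasing $\nu$ by one at most doubles $B$, so $B>T/(2Q)$. Using $P=O(2^{5\nu/4})$, we obtain for large $C_1$

$$P=\Omega(T^2/Q^2),\quad 2^\nu\ge(100L)^4,\quad B\ge L,\quad\ln T=O(B),\quad HLB\le T.\tag{A.4}$$

Let $g_0=\lfloor T/(4L)\rfloor$, and draw a *gap* $g$ uniformly from $\{g_0+1,\dots,2g_0\}$. The intervals $[ag+1,ag+B]$ for $a=1,\dots,L$ are disjoint and lie in $[2,T-1]$.

For $i=1,\dots,\ell+1$, *leg* $i$ consists of players $(i-1)m+1,\dots,im$. Assign to them the intervals with these same indices, from left to right if $i$ is odd and from right to left if $i$ is even. Let $J_j$ be the interval of player $j$.

In $J_j$, write the lookup program in the direction of the leg $i$ that contains $j$, with label $2^{1-i}$. Supply the rows of a uniform table $Z_j$, each with uniform noise $\theta\in[0,1]$. All tables and noise variables are independent. All other input coordinates are zero, apart from the end markers.

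Layer $i$ of $G_k$ performs the lookups of leg $i$, and layers above $\ell+1$ copy the result. The output at $t^*$ is therefore the first bit of $p_L$.

### A.4. From a Network to a Protocol

Consider a network that succeeds. Adding identity layers without delay, we may assume that it has exactly $\ell$ layers. Let $d_i^\pm$ be the delays of layer $i$.

**Separating the shifted copies.** Put $\Delta_0=\{0\}$. In case (a), let

$$\Delta_i=(\Delta_{i-1}-d_i^+)\cup(\Delta_{i-1}+d_i^-).$$

In case (b), let $\Delta_i$ be the smallest integer interval containing this union. The *territory* of player $j$ at level $i$ is

$$\Gamma^i_j=(J_j+\Delta_i)\cap[T].$$

For $i<\ell$ it is a union of at most $H$ intervals. Call $g$ *good* if, at every level $i<\ell$, the territories of different players are disjoint.

In case (b), both $B$ and the total delay are at most $T/(8L)$, while $g>T/(4L)$. So every gap is good.

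In case (a), a difference of two elements of $\Delta_i$, for $i<\ell$, is one of the at most $3^{\ell-1}$ numbers

$$\delta=\sum_{i'<\ell}\eta_{i'}(d^+_{i'}+d^-_{i'}),\qquad\eta_{i'}\in\{-1,0,1\}.$$

An overlap requires $|ag-\delta|<B$ for such a $\delta$ and some $1\le a<L$. For fixed $a$ and $\delta$, this holds for at most $2B/a+1\le3B/a$ gaps. The number of bad gaps is therefore at most

$$3^\ell B(1+\ln L)\le\frac T{80L}\le\frac{g_0}{10}.$$

Since $0.55+0.1<2/3$, there is a good gap for which the conditional success probability exceeds $0.55$. Fix it. Give player $j$ the table $Z_j$ and its noise.

**The protocol.** Call a value *public* if it is determined by the messages sent so far. Before simulating layer $i$, we maintain the following invariant: $\mathbf u^{(i-1)}_t$ is known to player $j$ if $t\in\Gamma^{i-1}_j$, and is public if $t$ lies in no territory. It holds for $i=1$.

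Split each territory into maximal intervals, called *runs*. To simulate a pass, traverse the times in its direction. On a run, the owner computes all states and announces the last one. This is one turn. At every other time, including the times outside $[T]$, the input and the previous state are public, so the new state is public too.

The component $\mathbf h^+_{t+d_i^+}$ of $\mathbf u^{(i)}_t$ is public unless $t+d_i^+\in\Gamma^{i-1}_j$ for some $j$. In that case player $j$ knows it and $t\in\Gamma^i_j$. The backward component behaves in the same way. For $i<\ell$, disjointness of the territories restores the invariant.

In the last layer, if either component of $\mathbf u^{(\ell)}_{t^*}$ is computed in a run, the owner also announces it during that turn. The transcript $\Pi$ then determines the output at $t^*$. It consists of $R\le2\ell HL+2$ states.

**The schedule is too short.** Suppose that consecutive players $j,j+1,\dots$ of one leg speak in this order, possibly with other turns between them, during a pass opposite to that leg. We claim that there are at most $H$ of them.

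In case (b), the territories are intervals in the same order as the $J_j$, so there is at most one such player. In case (a), suppose that the pass is forward; the other direction is symmetric. From the run of each of these turns choose a point $s_j+\delta_j$, with $s_j\in J_j$ and $\delta_j\in\Delta_{i-1}$. These points increase while the $s_j$ decrease. Hence the $\delta_j$ strictly increase, and there are at most $|\Delta_{i-1}|\le H$ of them.

In layer $i$, simulate first the pass opposite to leg $i$, and then the other pass, which is opposite to leg $i+1$. Let $F_i$ be the largest $F$ such that $(1,\dots,F)$ is a subsequence of the schedule through layer $i$. We show by induction that $F_i\le im+H$, starting from $F_0=0$.

By the claim, the first pass of layer $i$ cannot contain players $(i-1)m+H+1,\dots,im$ in order, since these are $H+1$ players of leg $i$. After this pass, the longest prefix is therefore shorter than $im$. Likewise, the second pass cannot contain players $im+1,\dots,im+H+1$ in order. This completes the induction, and

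$$F_\ell\le\ell m+H<L.$$

**The transcript carries little information.** Let $\boldsymbol\xi$ be the vector of all noisy rows. It has dimension at most $T$ and the form required by Lemma 1, with $\gamma=4^{-w}$. Let $S$ record which units are positive at the times in $[T]$, in all $2\ell$ passes. Then $S$ takes at most $2^{2\ell NT}$ values.

Every state computed in a run has the form $\mathbf A\boldsymbol\xi+\mathbf c$, where $\mathbf A$ depends only on $S$, and $\mathbf c$ depends only on $S$ and the earlier messages. This follows by induction along the protocol. A run starts from a public state. Its inputs are coordinates of $\boldsymbol\xi$, public values, or states computed in runs of the layer below. Given $S$, each step of the run is an affine map. States at times outside $[T]$ are public and enter only through $\mathbf c$, however long the delays are.

Stack the matrices of the announced states into a matrix $\mathbf A_S$ with $RN$ rows. The messages can be recovered one after another from $(S,\mathbf A_S\boldsymbol\xi)$. By Lemma 1, (A.4), and $w\le B$,

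$$I(Z_1,\dots,Z_L;\Pi)\le2\ell NT+RN\ln(2T4^w)=O(\ell NT).$$

Rounding the output predicts the first bit of $p_L$ with probability above $0.55$. The other hypotheses of Lemma 2 hold, so

$$I(Z_1,\dots,Z_L;\Pi)>\frac P{2000L}=\Omega\!\left(\frac{T^2}{Q^2L}\right).\tag{A.5}$$

Comparing the last two displays proves (A.3) and the theorem. ∎

## B. Lemma 1 Proof

Fix $s$, and let $r_s\le r$ be the rank of $\mathbf A_s$. Keep $r_s$ independent rows. Among their $r_s\times r_s$ submatrices, choose one with the largest absolute determinant, and multiply on the left by its inverse. The resulting matrix $\mathbf A'_s$ contains an identity submatrix. By Cramer's rule, all its entries lie in $[-1,1]$.

The vector $\mathbf y_s=\mathbf A'_s\boldsymbol\xi$ determines $\mathbf A_s\boldsymbol\xi$ and lies in $[-D,D]^{r_s}$. Condition on $Z$ and on the noise coordinates outside the identity columns. Then $\mathbf y_s$ is uniform on a cube of side $\gamma$. Hence, for every Borel set $E$,

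$$\Pr[S=s,\ \mathbf y_s\in E\mid Z]\le\Pr[\mathbf y_s\in E\mid Z]\le\gamma^{-r_s}\operatorname{vol}(E).$$

Let $\pi$ be the distribution that draws $s$ uniformly from $\mathcal S$ and then a uniform point of $[-D,D]^{r_s}$, which is a single point if $r_s=0$. Given $Z$, the law of $(S,\mathbf y_S)$ has density at most $|\mathcal S|(2D/\gamma)^r$ with respect to $\pi$. Mutual information is at most the expected divergence of this conditional law from any fixed distribution, so the lemma follows. ∎

## C. Theorem 2 Proof

A *circuit* is an acyclic network in which each gate applies $f$ to an affine function of the inputs and earlier gates. Its outputs are affine functions of the inputs and gates. Its *depth* is the largest number of gates on a path, and its *size* counts gates, inputs, and outputs.

For a bit $\beta$ and $|y|\le K$, we have

$$\beta y=f\big(y-K(1-\beta)\big)-f\big(-y-K(1-\beta)\big).\tag{C.1}$$

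We use this identity to mask values and to select among them. Each computation below takes finitely many steps on a bounded set of inputs. Its intended values are therefore bounded, and a large enough $K$ makes every use of (C.1) exact. Signed values are stored as differences of units.

### C.1. Computing One Block at a Time

Cut a sequence, continued by zeros, into blocks $X_1,X_2,\dots$ of $B$ symbols. We call the location of a block a *slot*. A *block pass* is given by a circuit $\Phi$, an initial state $S_0$, and a *shift* $e\ge0$. It computes

$$(S_i,Y_i)=\Phi(S_{i-1},X_i)$$

and writes the block $Y_{i+e}$, also of $B$ symbols, in slot $i$.

**Lemma 3.** *Suppose that $\Phi$ has size $s$ and depth less than $B$. On bounded inputs of length $T$, the block pass is a linear readout of a forward pass with $O(s)$ units and delay $(e+2)B$. If $B$ divides $T$, the mirror statement holds for a backward pass.*

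*Proof.* Note that $s\ge B$. As a clock, pass a single 1 along units $c_0,\dots,c_{2B}$, starting in $c_0$ at time zero and returning from $c_{2B}$ to $c_{B+1}$. Then $c_B+c_{2B}$ marks the times $B,2B,\dots$, and $c_{2B}$ marks the times $2B,3B,\dots$. By (C.1), these bits can tell a register to load a new value in the next step.

A shift register holds the last $B$ input symbols. At time $iB+1$, a second register loads $X_i$ from it. A third register initially holds $S_0$, and loads the state output of the circuit at the times $iB+1$ with $i\ge2$. The second and third registers keep their values between loads. Each gate of $\Phi$ is one unit, which reads these two registers and its predecessor gates at the previous time.

Suppose that the registers hold $(S_{i-1},X_i)$ from time $iB+1$ through $(i+1)B$, as they do for $i=1$. A gate of depth $j$ is then correct from time $iB+1+j$ through $(i+1)B$. So all gates are correct at time $(i+1)B$, and $S_i$ is loaded correctly in the next step.

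In that same step an output shift register loads $Y_i$. Its head shows the $j$th symbol of $Y_i$ at time $(i+1)B+j$. The $j$th symbol of $Y_{i+e}$ thus appears exactly $(e+2)B$ steps after position $(i-1)B+j$. ∎

The readout can be absorbed into the input weights of the next layer. It is linear, so it preserves zero padding. Hence block passes can be stacked.

A $k$-layer Bi-RNN on length $T$ is a circuit with $2knT$ gates and depth at most $kT$. Lemma 3, with a single padded block of length $kT+1$, turns it into one forward pass with $O(k(n+q)T)$ units. This is the simulation mentioned at the start of Section 3.

### C.2. Running a Recurrence Faster

We use the following known fact. A continuous piecewise linear function $\mathbb R^D\to\mathbb R$ with at most $p$ affine pieces has a circuit of depth $\lceil\log_2(D+1)\rceil$ (Arora et al., 2018), with size bounded in terms of $D$ and $p$ (Hertrich et al., 2023). It yields an analogue of the linear speed-up theorem of Hartmanis & Stearns (1965).

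**Lemma 4.** *For all $n,q'$ and $\rho\ge1$ there is a constant $C'$ with the following property. Consider any $t$ consecutive steps of a ReLU recurrence with $n$ units and input dimension $q'$. The map from the entering state and the $t$ inputs to the $t$ states has a circuit of size at most $C't$ and depth at most $t/\rho+C'$.*

*Proof.* Choose $a$ with $\lceil\log_2(n+aq'+1)\rceil\le a/\rho$. Each state coordinate reached within $a$ steps is a continuous piecewise linear function of at most $n+aq'$ variables, with at most $2^{an}$ pieces. So $a$ steps have a circuit of bounded size and depth at most $a/\rho$. Chain $\lceil t/a\rceil$ such circuits. ∎

### C.3. The Simulation

From now on, implied constants depend only on $q,n,\alpha$. Let $r$ be the least power of two with $r\ge4\alpha$, and set

$$\mu=\min\big(\lfloor\ell/16\rfloor,\ \lfloor\tfrac12\log_2T\rfloor\big),\qquad M=2^\mu,\qquad B=T/M.$$

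Then $M\le B\le2\max(2^{-\ell/16}T,\sqrt T)$, so it suffices to achieve width $O(B)$.

Let $B_0$ be a large constant. If $M<r$ or $B<B_0$, then $T=MB=O(B)$. In this case, split the given network into at most $\ell$ groups of at most $\lceil\alpha\rceil$ layers, and replace each group by one layer of width $O(T)$ as in Appendix C.1. We may therefore assume that $M\ge r$ and $B\ge B_0$.

Number the slots $0,\dots,M-1$. Every block pass below keeps a one-hot slot counter in its state, which costs $M\le B$ coordinates. Any prescribed bit depending on the slot is a linear function of this counter, and can be used in (C.1).

**Permuting blocks.** By the theorem of Beneš (1964), there are distances $D_1,\dots,D_{2\mu-1}$ with the following property. Every permutation of the $M$ slots is a composition of $2\mu-1$ permutations, the $j$th of which moves each slot by $0$ or $\pm D_j$.

Two layers implement a stage with distance $D$:

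1. In the first layer, the forward pass has shift $D$ and outputs only the blocks that must move left. The backward pass has shift $0$ and outputs the other blocks.
2. In the second layer, the backward pass has shift $D$ and outputs those remaining blocks that must move right. The forward pass has shift $0$ and outputs the sum of the stationary blocks and the blocks already moved left.

The sum of the two outputs of the second layer is the permuted sequence. These circuits only mask and add, so they have size $O(B)$ and constant depth. The distances do not depend on the permutation. Hence $4\mu-2$ layers of width $O(B)$ can apply different permutations to $2r$ parallel copies of the sequence, which we call *tracks*.

**The layout.** Put $M'=M/r$. For $0\le v<M'$, let *segment* $v$ consist of blocks $rv,\dots,rv+r-1$. For $0\le a,b<r$, place in slot $aM'+v$

- block $rv+((a+b)\bmod r)$ on track $b$, and
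- block $r(M'-1-v)+((a+b)\bmod r)$ on track $r+b$.

Each track is a permutation of the blocks, so $4\mu-2$ layers produce this layout. Slot $aM'+v$ now contains all of segments $v$ and $M'-1-v$, in an order known from the counter. For each $a$, the slots $aM',\dots,aM'+M'-1$ thus present the whole sequence in both directions.

**Two layers simulate $r$ layers.** Consider a group of $r'\le r$ consecutive layers of the given network, and suppose that its input is stored in this layout. We produce its output in the same layout, by recomputing from checkpoints (cf. Griewank, 1992).

A *checkpoint* is the state with which one pass of one of these layers enters a segment. All checkpoints together contain at most $2nrM'=O(B)$ numbers. Given a segment and its checkpoints for the first $a\le r$ layers of the group, we can evaluate these layers on the segment, one after another. A segment has length $rB$. By Lemma 4 with $\rho=2r^2$, this takes size $O(B)$ and depth at most

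$$r\big(rB/\rho+O(1)\big)=B/2+O(1).\tag{C.2}$$

The first simulating layer is a forward block pass with shift zero that keeps the list of checkpoints in its state. At first, the list contains the initial states of the given passes and is zero elsewhere. In slot $aM'+v$ with $a<r'$, it does the following:

1. It evaluates the first $a$ layers of the group on segments $v$ and $M'-1-v$.
2. It runs layer $a+1$ forward over segment $v$ and backward over segment $M'-1-v$.
3. If $v<M'-1$, it records the two exit states as the checkpoints for the next segments in the respective directions.

By induction over the slots, the checkpoints it needs are available. Those of the first $a$ layers were recorded before slot $aM'$. The two for layer $a+1$ are initial states if $v=0$, and were recorded in the preceding slot otherwise. In every slot, the pass outputs the unchanged tracks and its current list. This list fits into a block with a constant number of coordinates per symbol.

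The second simulating layer is a backward block pass with shift zero. It finds the complete list in slot $M-1$ and keeps it in its state. In every slot, it evaluates all $r'$ layers on both segments and outputs the resulting blocks in the same layout.

It remains to bound these two circuits. Reading a checkpoint is a masked sum over the list, and recording one adds a masked value to each candidate entry. Both take size $O(M)$ and constant depth. The $r$ possible values of $a$ are handled by parallel circuits, followed by a selection. By (C.2), each circuit has size $O(B)$ and depth $B/2+O(1)$, which is less than $B$ for large $B_0$. Lemma 3 gives width $O(B)$.

**Counting layers.** Produce the layout, simulate $\lceil k/r\rceil$ groups, and undo the permutation of one track. This recovers the top-level sequence of the given network, to which we apply its output map. The number of layers is at most

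$$2(4\mu-2)+2\lceil k/r\rceil\le8\mu+\frac{2k}r\le\frac\ell2+\frac\ell2=\ell.\qquad∎$$

## D. Extension to d-LSTMs

Replace each recurrence in (1) by an arbitrary cell $(\mathbf h,\mathbf u)\mapsto\varphi(\mathbf h,\mathbf u)$ with states in $[-1,1]^N$. For $\Lambda\ge2$, call the network *$\Lambda$-Lipschitz* if all cells and the output map are $\Lambda$-Lipschitz in the maximum norm, for arguments with coordinates in $[-1,1]$.

**Theorem 3.** *There is an absolute constant $c'>0$ with the following property. Consider a $\Lambda$-Lipschitz network with $\ell<k$ layers, state dimension $N$, and all delays at most $T$. Suppose that its output at $t^*$ is within $1/3$ of that of $G_k$ with probability at least $2/3$.*

*(a) If this holds under $\mathcal D_a$, then $N\ln\Lambda\ge c'\,2^{-9\ell}\,T$.*

*(b) If this holds under $\mathcal D_b$ and the total delay is at most $T/(48\ell)$, then $N\ln\Lambda\ge c'\,T/\ell^6$.*

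*Proof.* As before, we may assume that $T\ge C_1Q^2L\ell$. Run the protocol of Appendix A.4, but round every announced state to a grid of mesh $\varepsilon=\Lambda^{-2\ell T-1}/8$ in $[-1,1]^N$, and continue from the rounded state.

Every path in the unrolled network has at most $2\ell T$ cells. By induction, the error at depth $j$ is at most $\varepsilon(1+\Lambda+\dots+\Lambda^{j-1})\le\varepsilon\Lambda^j$. The output therefore changes by at most $1/8$. Since $1/3+1/8<1/2$, rounding it to the nearest bit still succeeds. The schedule is unchanged, so (A.5) holds.

The transcript now consists of $RN$ numbers of $O(\ell T\ln\Lambda)$ bits each, where $R=O(\ell HL)$. Comparing its length with (A.5) gives

$$N\ln\Lambda=\Omega\!\left(\frac T{Q^2L^2H\ell^2}\right).$$

The denominator is at most $288^\ell\operatorname{poly}(\ell)=O(2^{9\ell})$ in case (a), and is $O(\ell^6)$ in case (b). ∎

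Consider now an LSTM whose initial states have coordinates in $[-1,1]$. Over $2T$ steps its cell state stays within $2T+1$ in absolute value. Divide the cell state by $2T+1$ and clip it to $[-1,1]$, which changes no actual computation. The resulting cell is $\Lambda$-Lipschitz, with $\Lambda$ polynomial in the width, $T$, and a bound on the weights. Hence an $\ell$-layer bidirectional d-LSTM with delays at most $T$ and weights bounded by a fixed polynomial in $T$ needs width $\Omega(2^{-9\ell}T/\log T)$ to approximate $G_{\ell+1}$ within $1/3$.
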